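# Dependence of the Spectral Gap on the Hamming Weight in Periodic RBS and FBS Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a periodic circuit of Reconfigurable or Fermionic Beam Splitters with random angles, the mean squared amplitudes of Hamming weight $k$ evolve under a stochastic matrix of size $\binom nk$. Its spectral gap $\Delta_k$ controls the convergence of the gradient variance. Monbroussou et al. suggested that $\Delta_k$ is independent of $k$, either exactly or up to an exponentially small error. We determine how far this holds.

First, for every palindromic pattern of gates, on any connectivity graph, we prove that $\Delta_k=\Delta_1$ for all $1\le k\le n-1$, provided $\Delta_1\le 1-C_0/n$ with $C_0=2^{25}$. This follows from a singular value inequality valid for every pattern. For $n>C_0$, it extends the exclusion case of Aldous' spectral gap theorem to gates applied in a fixed order. Second, we show that the order $1/n$ of the threshold is optimal. Lastly, for infinitely many $n$, we construct a non-palindromic pattern with $\Delta_1=1$ and $\Delta_2\le n^{-1/30}$.

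## 1 Introduction

Hamming weight (HW) preserving circuits act separately on the subspaces spanned by bit strings of a fixed weight $k$. Monbroussou et al. [1] studied their trainability when they are made of Reconfigurable Beam Splitter (RBS) or Fermionic Beam Splitter (FBS) gates. For a repeated pattern of gates, they reduced the gradient variance to the powers of a stochastic matrix of size $d_k=\binom nk$. They conjectured that its spectral gap $\Delta_k$ is at least inverse polynomial for fixed $k$ [1, Conjecture F1]; see also [2].

While testing this conjecture on three patterns, they found that $\Delta_1$ and $\Delta_2$ agreed to about $10^{-13}$. A footnote in [1, Appendix F.9] therefore proposes a stronger statement: either the gap does not depend on $k$, or the dependence is exponentially small in $n$. An $n\times n$ matrix would then give the convergence rate in every subspace, including those of exponential dimension.

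Informally, our main result is that for a *palindromic* pattern, meaning one that reads the same in both directions,
$$\min\{\Delta_1,\;1-O(1/n)\}\;\le\;\Delta_k\;\le\;\Delta_1 .$$
The gaps are thus equal unless one pass already shrinks every deviation from uniformity in weight one by a factor $O(1/n)$. Neither restriction can be removed. There is a palindrome with $\Delta_1-\Delta_2=1/n$, and for general patterns $\Delta_1/\Delta_2$ can grow as a power of $n$.

Section 2 defines the stochastic matrices. Section 3 states the exact identity and its consequences, and Section 4 gives the two examples. The proofs are in the appendices.

### Related work

The stochastic matrices of [1] describe a symmetric exclusion process whose edges are updated in a prescribed order. When edges are instead updated at independent Poisson times, the gap does not depend on the number of particles. This is a case of Aldous' conjecture, proved by Caputo, Liggett and Richthammer [3] using their octopus inequality. Work on mixing times [4–7] and on other exchange models [8] also concerns random updates.

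One can pass from random to ordered updates with the detectability lemma [9] or related comparisons [10], as Yada does for $U(1)$-symmetric circuits [11]. Such comparisons lose factors that depend on the pattern, so they do not give an identity. Two special geometries are well understood. Wilson's monotone coupling [12] handles the line, and the mixing time of the butterfly, or Thorp shuffle, was recently found up to a constant [13]. We know of no earlier exact identity for ordered updates on general graphs.

Our proof does not use the octopus inequality. It treats the particles as free up to a contact term, a viewpoint that goes back to Dyson's spin wave theory [14].

Our separation uses a doubly stochastic matrix that mixes slowly although all its nontrivial eigenvalues vanish. Such matrices were constructed by Mehta and Schulman [15], and ours is a variant of the winning streak chain [16]. We implement it with the counterflow principle of heat exchange [17]. The new steps are the exact realization by a circuit and the conversion of slow mixing in weight one into an eigenvalue in weight two.

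## 2 Stochastic matrices of HW-preserving patterns

Let $\mathcal H_k$ be the real Euclidean space spanned by the $n$-bit strings of weight $k$. An RBS or FBS gate on qubits $a,b$ rotates by $\pm\theta$ each pair of distinct strings related by the swap $\tau_{ab}$. If $\theta$ has a symmetric distribution, the gate acts on the vector of mean squared amplitudes as
$$G=(1-\omega)I+\omega\,\tau_{ab},\qquad \omega=\mathbb E[\sin^2\theta].$$
The setting of [1] is that of *uniform angles*, where $\omega=1/2$.

**Definition 1 (Pattern).** A pattern is a list of $J$ gates on pairs $(a_t,b_t)$, with independent angles and swap probabilities $\omega_t\in[0,1]$. Its stochastic matrix is $T=G_J\cdots G_1$. It is *connected* if the pairs form a connected graph on the $n$ qubits. It is a *palindrome* if it consists of a pattern followed by the same gates in reverse order.

For uniform angles $G^2=G$, so the middle gate of a palindrome may be written once, as in [1].

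**Definition 2 (Gap and contraction factor).** For $1\le k\le n-1$, restrict $T$ to the vectors of $\mathcal H_k$ whose entries sum to zero. We write $1-\Delta_k$ for the spectral radius of this restriction and $\sigma_k$ for its operator norm.

We often call the ones of a string *particles*, and read $T$ as a sequence of independent random swaps.

## 3 Independence from the Hamming weight

### 3.1 The exact identity

**Theorem 1 (One particle controls all weights).** *Let $C_0=2^{25}$. For every pattern on $n$ qubits and every $1\le k\le n-1$,*
$$\sigma_1^2\;\le\;\sigma_k^2\;\le\;\max\{\sigma_1^2,\;C_0/n\}. \tag{1}$$
*In addition,*
$$1-\sigma_k^2\;\ge\;(1-\sigma_1^2)/10. \tag{2}$$

The proof is in Appendix A. There is no assumption on the connectivity, the number of gates or the swap probabilities. The upper bound in (1) is informative only for $n>C_0$, whereas (2) is informative for all $n$.

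The matrix of a palindrome is $F^\top F$, where $F$ is the matrix of its first half. Hence $1-\Delta_k=\sigma_k(F)^2$, and Theorem 1 gives the following.

**Corollary 1 (Weight independence for palindromes).** *Every palindrome satisfies $0\le\Delta_1-\Delta_k\le C_0/n$ for $1\le k\le n-1$. If $\Delta_1\le 1-C_0/n$, then*
$$\Delta_1=\Delta_2=\dots=\Delta_{n-1}.$$

For $n>C_0$, Theorem 1 contains the exclusion case of [3]. Indeed, let $H=\sum c_{ab}(I-\tau_{ab})$ with $c_{ab}\ge0$. By Trotter's formula, $e^{-\varepsilon H}$ is a limit of pattern matrices, and $\sigma_1^2>C_0/n$ for small $\varepsilon$.

### 3.2 Consequences for trainability

The next statement records what Theorem 1 gives in the setting of [1]. Its first part includes Conjecture F1 of that paper.

**Corollary 2 (Convergence of the gradient variance).** *A connected pattern with uniform angles satisfies $\Delta_k\ge1-\sigma_k\ge 1/(5n^2)$ for $1\le k\le n-1$.*

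*Suppose also that $k\ne n/2$. Let $W(\boldsymbol\theta)$ consist of $L$ repetitions of the pattern, and let $\mathcal C=\|W(\boldsymbol\theta)\zeta^0-y\|^2$ for unit vectors $\zeta^0,y\in\mathcal H_k$. Every angle $\theta$ in repetition $l$, with $2\le l\le L-1$, satisfies*
$$\left|\operatorname{Var}[\partial_\theta\mathcal C]-\frac{8k(n-k)}{n(n-1)d_k}\right|\le4\big(\sigma_k^{\,l-1}+\sigma_k^{\,L-l}\big).$$

The proof is in Appendix B. Whenever $\sigma_1^2\ge C_0/n$, the rate $\sigma_k$ is a singular value of an $n\times n$ matrix.

The simulations of [1] use $n\le50$, below the range of (1). They have a simpler explanation, since all their gates join neighbours on a line. Following Wilson [12], let each gate sort its two bits upwards or downwards according to a fair coin. This preserves the order on strings given by their partial sums. All trajectories have therefore merged once those of the two extreme strings have merged. The probability that this has not happened after $L$ periods is at most the expected total difference of their partial sums. That quantity is linear in the bits, so it decays at least at the weight-one rate. Hence $\Delta_k=\Delta_1$ on a line for every $n$.

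## 4 Limits of weight independence

In this section all angles are uniform.

### 4.1 The threshold has the optimal order

**Definition 3 (Butterfly).** Label $n=2^m$ qubits by $\{0,1\}^m$. The butterfly has $m$ layers, and layer $i$ has a gate on every pair of labels that differ only in bit $i$.

**Theorem 2 (Butterfly).** *For $n\ge4$, the butterfly has $\sigma_1=0$ and $\sigma_2^2=1/n$. The palindrome formed from it has $\Delta_1=1$ and $\Delta_2=1-1/n$.*

The proof is in Appendix C. The term $C_0/n$ in (1) therefore cannot be lowered below $1/n$. Both forms of the suggestion in [1] fail even for palindromes if the threshold is omitted.

### 4.2 A polynomial separation for general patterns

For patterns that are not palindromes, eigenvalues and singular values can behave very differently.

**Theorem 3 (Separation between weights one and two).** *For infinitely many $n$, there is a connected pattern of at most $n^2$ gates with uniform angles such that*
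$$\Delta_1=1,\qquad \Delta_k\le n^{-1/30}\quad\text{for all }2\le k\le n-2 .$$

The proof is in Appendix D. The pattern carries a signal along a conveyor for polynomially many periods and then erases it exactly, so all nontrivial eigenvalues in weight one vanish. When two particles meet at the erasing gate, a small part of the signal survives and re-enters the conveyor. Because the loop is long, this weak feedback creates an eigenvalue close to the unit circle.

## 5 Discussion

For large $n$, the weight independence observed in [1] holds for every palindrome on every graph, outside a window of width $\Theta(1/n)$ near $\Delta_1=1$. For other patterns, the weight-one gap can overestimate the convergence rate by a polynomial factor. The reliable quantity to compute is then $\sigma_1$, which bounds the rate in all subspaces by Theorem 1.

We have not optimized $C_0$ or the exponent $1/30$. Theorem 2 only forces $C_0\ge1$, so the identity may hold at practical sizes. Our results concern second moments of amplitudes and do not address unitary 2-designs.

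# Appendix

## A Proof of Theorem 1

We prove two bounds on the norm of $T$ in each irreducible component. Lemma A3 is effective for few particles and Lemma A4 for many. Together they prove (1) when $\sigma_1$ is small, and taking powers removes that restriction.

### A.1 Notation

Let $\partial_a=|0\rangle\langle1|$ act on qubit $a$, and let $N_a=\partial_a^\top\partial_a$. For $u\in\mathbb R^n$ put $\partial_u=\sum_a u_a\partial_a$. The operators $\partial_u$ commute with each other. Since $[\partial_u,\partial_u^\top]=\sum_a u_a^2(I-2N_a)$, we have
$$\|\partial_u^\top f\|^2\le\|\partial_uf\|^2+\|u\|^2\|f\|^2. \tag{A.1}$$

For $0\le j\le n/2$, let $V_j$ be the kernel of $\partial_{\mathbf 1}$ in $\mathcal H_j$. Then $\partial_uV_j\subseteq V_{j-1}$. By Young's rule [18], $\mathcal H_k$ is isomorphic to $V_0\oplus\dots\oplus V_{\min(k,n-k)}$ as an orthogonal representation of the symmetric group, with $V_0$ corresponding to the constants. Thus
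$$\sigma_k^2=\max_{1\le j\le\min(k,n-k)}s_j,\qquad s_j:=\|T|_{V_j}\|^2 .$$
In particular $\sigma_k\ge\sigma_1$. The same decomposition gives $\Delta_k\le\Delta_1$, and $\Delta_k\le\Delta_2$ for $2\le k\le n-2$. We write $s=s_1$.

**One gate.** For a gate on $(a,b)$ with swap $\tau$, set
$$P=\tfrac12(I+\tau),\quad Q=\tfrac12(I-\tau),\quad v=\tfrac1{\sqrt2}(e_a-e_b),\quad r=1-2\omega,\quad\gamma=1-r^2.$$
Then $G=P+rQ$, and its restriction to $\mathcal H_1=\mathbb R^n$ is $g=I-(1-r)vv^\top$. The operator $\partial_v$ anticommutes with $\tau$, while $\partial_u$ commutes with $\tau$ for $u\perp v$. Inspecting the four states of the two qubits gives
$$\|Q\partial_vf\|=\|N_aN_bf\|,\quad \|Q\partial_v^\top f\|=\|(I-N_a)(I-N_b)f\|,\quad\partial_v^\top\partial_v=Q+N_aN_b. \tag{A.2}$$

**The pattern.** Let $A_t=g_J\cdots g_{t+1}$, so that $A_J=I$ and $A:=A_0$ is the weight-one matrix. Put
$$q_t=A_t^\top A_t,\qquad w_t=A_tv_t .$$
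Each $q_t$ is doubly stochastic, and $q_{t-1}=g_tq_tg_t$. Since $g_t^2=I-\gamma_tv_tv_t^\top$, telescoping $A_tA_t^\top$ yields
$$\sum_t\gamma_tw_tw_t^\top=I-AA^\top\preceq I. \tag{A.3}$$

**Two quadratic forms.** For a symmetric $n\times n$ matrix $q$, define
$$\mathcal K(q)=\sum_{a,b}q_{ab}\,\partial_a^\top\partial_b,\qquad\mathcal D(q)=\sum_{a\ne b}q_{ab}N_aN_b .$$
Fix $2\le j\le n/2$ and a unit vector $f\in V_j$. Set
$$f_t=G_t\cdots G_1f,\quad\eta_t=\|N_{a_t}N_{b_t}f_t\|^2,\quad\beta=\langle f,\mathcal K(q_0)f\rangle,\quad\chi=\langle f,\mathcal D(q_0)f\rangle .$$
Note that $\beta=\sum_a\|\partial_{A^\top e_a}f\|^2$. We claim that
$$\beta\le js,\qquad\chi\le(j-1)(s+j/n). \tag{A.4}$$
Both bounds use $q_0\preceq\mathbf 1\mathbf 1^\top/n+sI$. The first follows from $\partial_{\mathbf 1}f=0$ and $\sum_a\|\partial_af\|^2=j$. For the second, let $x$ be a string of weight $j$. Cauchy–Schwarz gives $x^\top q_0x\le j\sum_ax_a(q_0)_{aa}$. The entry of the diagonal matrix $\mathcal D(q_0)$ at $x$ is therefore at most $(1-1/j)\,x^\top q_0x\le(1-1/j)(j^2/n+sj)$.

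### A.2 Accumulation of errors

Our bounds are independent of the number of gates because errors lying in the range of $Q_t$ add in squares.

**Lemma A1.** *Suppose $h_t=G_th_{t-1}+\gamma_t\epsilon_t$ with $Q_t\epsilon_t=\epsilon_t$ for $1\le t\le J$. Let $\mathcal E=\sum_t\gamma_t\|\epsilon_t\|^2$. Then $\|h_t\|^2\le\|h_0\|^2+\mathcal E$ for all $t$, and $\|h_J-Th_0\|^2\le\mathcal E$.*

*Proof.* Since $r_t^2+\gamma_t=1$, Cauchy–Schwarz gives
$$\|h_t\|^2=\|P_th_{t-1}\|^2+\|r_tQ_th_{t-1}+\gamma_t\epsilon_t\|^2\le\|h_{t-1}\|^2+\gamma_t\|\epsilon_t\|^2 .$$
This proves the first claim. Applying it to $h_t-G_t\cdots G_1h_0$ proves the second. ∎

### A.3 Counting collisions

Let $\mathcal D_t^-=\frac12\big(\mathcal D(q_t)-\tau_t\mathcal D(q_t)\tau_t\big)$.

**Lemma A2.** *We have $\sum_t\gamma_t\|w_t\|^2\eta_t\le\chi$ and $\sum_t\gamma_t\|\mathcal D_t^-f_t\|^2\le8\chi$.*

*Proof.* Draw a string $X_0=x$ with probability $f(x)^2$, and apply the random swaps to obtain $X_1,\dots,X_J$. Jensen's inequality gives
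$$f_t(x)^2\le\Pr[X_t=x]. \tag{A.5}$$
Label the particles, let $\xi_t^i$ be the position of particle $i$ at time $t$, and put
$$Z_t^i=\sum_{i'\ne i}q_t(\xi_t^i,\xi_t^{i'}).$$
The positions are distinct and $q_t$ is stochastic, so $0\le Z_t^i\le1$. Moreover $Z_J^i=0$ and $\sum_i\mathbb EZ_0^i=\chi$.

Write $\mathbb E_{t-1}$ for expectation given the history before gate $t$. If at most one of two particles is on the gate, their term in $Z_t^i$ keeps its conditional mean, because $q_{t-1}=g_tq_tg_t$. If both are on the gate, their term decreases by
$$q_{t-1}(a_t,b_t)-q_t(a_t,b_t)=\tfrac12\gamma_t\,v_t^\top q_tv_t=\tfrac12\gamma_t\|w_t\|^2 .$$
Hence $\mathbb E_{t-1}Z_t^i=Z_{t-1}^i-d_t^i$, where $d_t^i=\frac12\gamma_t\|w_t\|^2$ if particle $i$ shares gate $t$ with another particle, and $d_t^i=0$ otherwise. Summing gives
$$\chi=\sum_{t,i}\mathbb E\,d_t^i=\sum_t\gamma_t\|w_t\|^2\Pr[a_t\text{ and }b_t\text{ are occupied at time }t].$$
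With (A.5), this proves the first bound.

The entry of $\mathcal D_t^-$ at $X_t$ vanishes unless exactly one particle $i$ is on the gate. In that case it is $\pm\delta$, where $\delta$ is the difference between the two possible values of $Z_t^i$. The conditional variance of $Z_t^i$ is then $\omega_t(1-\omega_t)\delta^2=\gamma_t\delta^2/4$. By (A.5),
$$\gamma_t\|\mathcal D_t^-f_t\|^2\le4\sum_i\mathbb E\operatorname{Var}_{t-1}(Z_t^i).$$
Since $Z_{t-1}^i\le1$,
$$\operatorname{Var}_{t-1}(Z_t^i)\le\mathbb E_{t-1}(Z_t^i)^2-(Z_{t-1}^i)^2+2d_t^i .$$
After taking expectations and summing over $t$, the squares telescope to a nonpositive number. The total is at most $8\chi$. ∎

### A.4 A bound for few particles

**Lemma A3.** *We have $s_j\le2s+j/n$ and*
$$\sqrt{s_j}\le\sqrt{s\,s_{j-1}}+\sqrt{(1-1/j)(s+j/n)} .$$

*Proof.* For one gate and any $u\in\mathbb R^n$,
$$\partial_uG=G\,\partial_{gu}+\gamma\langle u,v\rangle\,Q\partial_v .$$
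This is clear for $u\perp v$. For $u=v$ it follows from $\partial_vG=(Q+rP)\partial_v$ and $gv=rv$. Note also that $Q\partial_vG=Q\partial_v$.

For $z\in\mathbb R^n$, the sequence $h_t=\partial_{A_t^\top z}f_t$ therefore satisfies Lemma A1 with $\epsilon_t=\langle z,w_t\rangle Q_t\partial_{v_t}f_t$. By (A.2), the accumulated error is $\mathcal E(z)=\sum_t\gamma_t\langle z,w_t\rangle^2\eta_t$. Thus
$$\|\partial_{A_t^\top z}f_t\|^2\le\|\partial_{A^\top z}f\|^2+\mathcal E(z), \tag{A.6}$$
$$\|\partial_zTf-T\partial_{A^\top z}f\|^2\le\mathcal E(z). \tag{A.7}$$
Lemma A2 gives $\sum_a\mathcal E(e_a)\le\chi$.

Summing (A.6) at $t=J$ over $z=e_a$ gives $j\|Tf\|^2\le\beta+\chi$. Since $\partial_{A^\top e_a}f\in V_{j-1}$, inequality (A.7) and the triangle inequality give
$$\sqrt j\,\|Tf\|\le\sqrt{s_{j-1}\beta}+\sqrt\chi .$$
Both claims follow from (A.4). ∎

### A.5 A bound for many particles

**Lemma A4.** *If $2s+j/n<1$, then*
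$$s_j\le\frac{28\,(s/j+1/n)}{(1-2s-j/n)^2}.$$

*Proof.* Let $\mathcal N=\mathcal K+\mathcal D$. This map is linear in $q$ and is compatible with permutations of the qubits. We have $\mathcal N(I)=j$ on $\mathcal H_j$, and $\mathcal N(vv^\top)=Q$ by (A.2).

*Step 1: moving $\mathcal N$ through a gate.* Fix a gate $t$ and omit its index. Decompose
$$q=q_++(uv^\top+vu^\top)+\kappa\,vv^\top,\qquad q_+v=0,\quad u\perp v .$$
Then $qv=u+\kappa v$ and $\|u\|\le\|qv\|\le\|w\|$. The operator $\mathcal N(q_+)$ commutes with $\tau$, and $O=\mathcal N(uv^\top+vu^\top)$ anticommutes with it. Passing from $q$ to $gqg$ multiplies the three parts by $1$, $r$ and $r^2$. Therefore
$$\mathcal N(q)G-G\,\mathcal N(gqg)=OG-rGO+\kappa(r-r^3)Q=\gamma\,Q(O+\kappa)G .$$
The last equality uses $QOG=QO$ and $QG=rQ$. Hence $h_t=\mathcal N(q_t)f_t$ satisfies Lemma A1 with $\epsilon_t=Q(O+\kappa)f_t$.

*Step 2: the size of the errors.* We have $O=\partial_v^\top\partial_u+\partial_u^\top\partial_v+\mathcal D_t^-$ and $Q=Q\partial_v^\top\partial_v$. Setting $\phi_t=\partial_{qv}f_t$, we obtain
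$$\epsilon_t=Q\partial_v^\top\phi_t+\partial_u^\top Q\partial_vf_t+Q\mathcal D_t^-f_t .$$
By (A.2), the first term has norm $\|(I-N_a)(I-N_b)\phi_t\|$. By (A.1), (A.2) and $N_aN_b\partial_v=0$, the second has squared norm at most
$$\|Q\partial_v\partial_uf_t\|^2+\|u\|^2\eta_t\le\|N_aN_b\phi_t\|^2+\|w_t\|^2\eta_t .$$
The sum of these two terms thus has squared norm at most $2\|\phi_t\|^2+2\|w_t\|^2\eta_t$.

Since $q_tv_t=A_t^\top w_t$, inequality (A.6) with $z=w_t$ bounds $\|\phi_t\|^2$. Its right side is a positive semidefinite quadratic form in $z$, independent of $t$, with trace at most $\beta+\chi$. By (A.3),
$$\sum_t\gamma_t\|\phi_t\|^2\le\beta+\chi .$$
Lemma A2 and (A.4) now give
$$\Big(\sum_t\gamma_t\|\epsilon_t\|^2\Big)^{1/2}\le\sqrt{2\beta+4\chi}+\sqrt{8\chi}\le(\sqrt6+\sqrt8)\sqrt{j(s+j/n)} .$$
We have $h_J=jTf$ and $(\sqrt6+\sqrt8)^2<28$. With $H=j-\mathcal N(q_0)$, Lemma A1 shows that
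$$\|THf\|^2\le28\,j\,(s+j/n)\qquad\text{for every unit }f\in V_j. \tag{A.8}$$

*Step 3: inverting $H$.* The rows of $I-q_0$ sum to zero, so $I-q_0=\sum_{a<b}(q_0)_{ab}(e_a-e_b)(e_a-e_b)^\top$. It follows that
$$H=\mathcal N(I-q_0)=\sum_{a<b}(q_0)_{ab}(I-\tau_{ab}).$$
Thus $H$ is symmetric and preserves $V_j$. By (A.4), $\langle f,Hf\rangle=j-\beta-\chi\ge j(1-2s-j/n)$ for every unit $f\in V_j$. Writing $T=(TH)H^{-1}$ on $V_j$ and using (A.8) proves the lemma. ∎

### A.6 Conclusion of the proof

**Lemma A5.** *If $2^{11}/n\le\bar s\le2^{-14}$ and $s\le\bar s$, then $s_j\le\bar s$ for all $1\le j\le n/2$.*

*Proof.* The hypothesis forces $n\ge2^{25}$. For $2\le j\le32$, Lemma A3 and induction give
$$\sqrt{s_j/\bar s}\le2^{-7}+\sqrt{(1-1/j)(1+2^{-11}j)}\le2^{-7}+\sqrt{1-2^{-6}}\le1 .$$
For $j\ge33$, Lemma A4 gives
$$\frac{s_j}{\bar s}\le\frac{28\,(1/j+2^{-11})}{(1-2^{-13}-j/n)^2}.$$
If $j\le2^{12}$, the numerator is below $0.87$ and the denominator is above $0.99$. If $2^{12}<j\le n/2$, the numerator is below $0.03$ and the denominator is above $0.24$. ∎

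Let $T_m=\cdots TT^\top T$ be the alternating product with $m$ factors. It is the matrix of a pattern, and $T_m^\top T_m=(T^\top T)^m$. Hence $s_j(T_m)=s_j^m$.

To prove (1), let $\mu=\max\{s,2^{25}/n\}$. We may assume $\mu<1$. Choose the least $m\ge1$ with $\mu^m\le2^{-14}$. Then $\mu^m\ge2^{-14}\mu\ge2^{11}/n$. Lemma A5, applied to $T_m$ with $\bar s=\mu^m$, gives $s_j^m\le\mu^m$ for all $j\ge1$.

To prove (2), assume $s<1$ and take $m=\lceil3/(1-s)\rceil\le4/(1-s)$. The first bound of Lemma A3 gives $s_j^m\le2e^{-3}+1/2<0.6$. Therefore $m(1-s_j)\ge1-s_j^m>0.4$, and (2) follows. ∎

## B Proof of Corollary 2

**The gap.** We use the cut argument of [19]. Order the entries of a zero-sum vector $z\in\mathbb R^n$ as $z_1\ge\dots\ge z_n$. Until a gate crosses the cut between $\{1,\dots,i\}$ and its complement, the entries on the two sides remain at least $z_i$ and at most $z_{i+1}$, respectively.

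If a gate is the first to cross the cuts $i_1<\dots<i_p$, its two inputs differ by at least $z_{i_1}-z_{i_p+1}$. Averaging them lowers the squared norm by half the square of their difference. Every cut is crossed, so
$$\|z\|^2-\|Az\|^2\ge\tfrac12\sum_i(z_i-z_{i+1})^2\ge\big(1-\cos\tfrac\pi n\big)\|z\|^2\ge\tfrac4{n^2}\|z\|^2 .$$
By (2), $1-\sigma_k\ge(1-\sigma_1^2)/20\ge1/(5n^2)$.

**The variance.** Consider the moments $\mathbb E[\zeta_x\zeta_{x'}]$ of the evolving state, grouped by the set of positions where $x$ and $x'$ differ. A uniform gate maps each group linearly to itself. It annihilates the group if exactly one of its qubits lies in that set. For $x\ne x'$ and $k\ne n/2$, the set is nonempty and proper. One connected period therefore annihilates all off-diagonal moments.

It follows that the state before the gate and the back-propagated target after it have diagonal second moments. Their diagonals $Z$ and $Y$ are probability vectors, within Euclidean distance $\sigma_k^{l-1}$ and $\sigma_k^{L-l}$ of $\mathbf 1/d_k$. The two states and $\theta$ are independent, so the gradient has mean zero and variance
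$$2\sum_{\{x,x'\}}(Z_x+Z_{x'})(Y_x+Y_{x'}).$$
The sum runs over the $\binom{n-2}{k-1}$ pairs rotated by the gate. This bilinear form has norm at most $4$, and at $Z=Y=\mathbf 1/d_k$ it equals the stated limit. ∎

## C Proof of Theorem 2

The butterfly randomizes every bit of the position of a single particle, so $\sigma_1=0$. Lemma A3 then gives $s_2\le1/n$.

For the lower bound, follow the bitwise difference $z\ne0$ between the positions of two particles. Layer $i$ leaves $z$ unchanged if $z=e_i$, and otherwise replaces $z_i$ by a fair bit. Suppose the last nonzero bit of the initial difference is bit $i$. The final difference then has distribution $(1+\psi_i)/n$, where
$$\psi_i(z)=\mathbb 1[z_1\cdots z_i=0\cdots01]-\mathbb 1[z_1\cdots z_i=0\cdots00].$$
The functions $\psi_i$ on $\{0,1\}^m$ are orthogonal and sum to zero, with $\|\psi_1\|^2=n$ and $\|\psi_2\|^2=n/2$.

Take $\varphi=\psi_1-\psi_2$. It vanishes at $0$, sums to zero, and has squared norm $3n/2$. Its expected final value is $1$ for the single initial difference with $i=1$. That value is $-1/2$ for the two initial differences with $i=2$, and $0$ for all others.

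Every nonzero difference corresponds to $n/2$ pairs of positions. Regarding $\varphi$ as a vector of $\mathcal H_2$, we get
$$\frac{\|T^\top\varphi\|^2}{\|\varphi\|^2}=\frac{3/2}{3n/2}=\frac1n .\qquad∎$$

## D Proof of Theorem 3

In weight one, a uniform gate averages two entries of a vector. A butterfly exactly averages any set of entries whose size is a power of two. We first use these operations to build the conveyor, and then pass to two particles.

### D.1 Moving a signal by averaging

Take two cells of $m$ qubits. The *counterflow* applies a gate between qubit $i$ of the first cell and qubit $i'$ of the second, for all $(i,i')$ in lexicographic order.

**Lemma D1.** *If a vector equals $y$ on the first cell and $0$ on the second, its cell averages after the counterflow are $(1-\vartheta)y$ and $\vartheta y$. The number $\vartheta$ depends only on $m$, and $\vartheta\ge1-1/\sqrt{2m}$.*

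*Proof.* A particle starting at qubit $i$ of the first cell enters at gate $(i,1)$. At each gate, a fair coin increases either the second index (heads) or the first index (tails). Let $Y$ be the number of tails before the $m$-th head. The particle ends in the first cell exactly when $Y\le m-i$. Since $Y$ has mean $m$ and variance $2m$,
$$m(1-\vartheta)=\mathbb E(m-Y)_+=\tfrac12\mathbb E|Y-m|\le\sqrt{m/2}.\qquad∎$$

### D.2 The base pattern

**Lemma D2.** *Let $D\ge64$ be a power of two, $n_0=D^5/2$ and $h=D/2+2$. There is a pattern of $O(D^7)$ gates on $n_0$ qubits with the following properties. Write its weight-one matrix as $A=A'p$, where $p=I-vv^\top$ is the first gate. Then $A$ is nilpotent on the zero-sum vectors, and*
$$\rho:=v^\top A^{h-1}A'v\ \ge\ e^{-8}/n_0 .$$

*Proof. The conveyor matrix.* Let $R=\{h+1,\dots,D-1\}$, which has size $\varrho=D/2-3$. For $1\le i\le h$, define vectors of $\mathbb R^D$ by $u_i=e_i-\mathbf 1/D$ and $u_i'=e_i-\mathbf 1_R/\varrho$. They sum to zero and satisfy $\langle u_i',u_{i'}\rangle=\delta_{ii'}$. Set
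$$S=\sum_{i<h}u_{i+1}u_i'^{\top}.$$
Then $S^{h-1}=u_hu_1'^\top$ and $S^h=0$. Columns $h$ and $D$ of $S$ vanish.

The matrix $D\varrho S$ has column $\varrho(De_{i+1}-\mathbf 1)$ for $i<h$, and column $(h-1)\mathbf 1-D\mathbf 1_{\{2,\dots,h\}}$ for each index in $R$. Its entries are therefore integers, all at least $-(\varrho+2)$. Hence
$$E=D\varrho S+(\varrho+2)\mathbf 1\mathbf 1^\top+\varrho\,(e_1-e_D)(e_h-e_D)^\top$$
is a nonnegative integer matrix. All its row and column sums equal $\Lambda=D^2/2-D$. By König's theorem, it is the sum of the matrices of $\Lambda$ permutations $\pi_1,\dots,\pi_\Lambda$.

*The circuit.* Divide the qubits into cells $(i,\ell)$ of $m=D^2$ qubits, with $1\le i\le D$ and $0\le\ell<D^2/2$. The cells with a given $i$ form *block* $i$, and those with a given $\ell$ form *slice* $\ell$. Apply the following steps, using butterflies for averaging.

1. Apply gates along a perfect matching between blocks $h$ and $D$.
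2. Average each block.
3. Average slice $0$ and each slice $\ell>\Lambda$.
4. For $\ell=1,\dots,\Lambda$, apply the counterflow from $(i,\ell)$ to $(\pi_\ell(i),\ell-1)$ for every $i$, then average slice $\ell$.
5. Average each block.

This uses $O(D^7)$ gates.

Suppose the block averages before step 2 form a zero-sum vector $y\in\mathbb R^D$. After step 2 every slice sums to zero, so step 3 sets the averaged slices to zero. In round $\ell$ of step 4, cell $(\pi_\ell(i),\ell-1)$ receives the average $\vartheta y_i$. Slice $\ell$ still sums to zero and is then set to zero. Steps 2–5 therefore map $y$ to
$$\frac{2\vartheta}{D^2}Ey=\nu\Big(S+\frac1D(e_1-e_D)(e_h-e_D)^\top\Big)y,\qquad\nu=\vartheta\Big(1-\frac6D\Big)\ge1-\frac7D. \tag{D.1}$$
Step 1 equalizes $y_h$ and $y_D$. This removes the second term and leaves $Sy$ unchanged. The output is constant on blocks, with values $\nu Sy$, so $A$ is nilpotent on the zero-sum vectors.

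*The return amplitude.* The other gates of step 1 fix $v$. With the appropriate sign, the block averages of $v$ are $D(e_h-e_D)/(\sqrt2\,n_0)$. By (D.1), $A'v$ has block values $\sqrt2\,\nu(e_1-e_D)/n_0$. Thus $A^{h-1}A'v$ has block values $\sqrt2\,\nu^hu_h/n_0$, and $\rho=\nu^h/n_0$. Finally, $\nu^h\ge(1-7/D)^D\ge e^{-8}$. ∎

### D.3 From the return amplitude to an eigenvalue

Take $M=D^{22}$ copies of the $n_0$ qubits, so that $n=n_0M=D^{27}/2$. The $M$ copies of one base qubit form a *fiber*. Let $\Sigma$ apply eight butterflies to each fiber. Let $\hat p$ apply the first gate of the base pattern in every copy, and let $\hat F$ apply the remaining gates in every copy. We compare the patterns with matrices
$$T=\Sigma\hat F\,\Sigma\hat p\,\Sigma,\qquad T'=\Sigma\hat F\,\Sigma\hat p\,\Sigma\hat p\,\Sigma .$$
Both have $O(MD^7+n\log n)$ gates, which is at most $n^2$ for large $D$. Since $p^2=p$, both have weight-one matrix $A\otimes\mathbf 1\mathbf 1^\top/M$. Hence both have $\Delta_1=1$ and are connected. We show that at least one has a small gap in weight two. All traces below are taken on $\mathcal H_2$.

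**Ideal shuffles.** Let $\Sigma_\infty$ be the average over independent uniform permutations of the fibers. It agrees with $\Sigma$ when the two particles lie in different fibers. When they lie in the same fiber, Theorem 2 bounds the difference in norm by $M^{-4}$. Replacing $\Sigma$ by $\Sigma_\infty$ therefore changes $\operatorname{tr}T^h$ and $\operatorname{tr}T'^h$ by at most
$$4hn^2M^{-4}=4hn_0^2/M^2 .$$

The range of $\Sigma_\infty$ is spanned by the uniform distributions on configurations occupying given fibers $a,b$, where $a=b$ is allowed. Identify such a distribution with the symmetric tensor $\frac12(e_a\otimes e_b+e_b\otimes e_a)$.

Consider any base pattern, with random permutation matrix $\pi$ and mean $B$. Apply it in every copy between two ideal shuffles. Particles in distinct fibers lie in the same copy with probability $1/M$, and particles in the same fiber never do. Particles in different copies move independently. This stage thus acts on symmetric tensors as
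$$B\otimes B+\frac1MX,\qquad X=\big(\mathbb E[\pi\otimes\pi]-B\otimes B\big)\Pi_{\ne}. \tag{D.2}$$
Here $\Pi_{\ne}$ deletes the coordinates $e_a\otimes e_a$, and $\|X\|\le2$.

**The repeated gate.** For the gate $p$ on $(a,b)$, we have $X_p=(vv^\top)^{\otimes2}\Pi_{\ne}$, so
$$X_p(y\otimes y)=-y_ay_b\,v\otimes v .$$
Since $(p\otimes p)X_p=0$, repeating this stage changes its first-order term from $X_p$ to $X_p(p\otimes p)$. The identity $\frac14(y_a+y_b)^2-y_ay_b=\frac12\langle v,y\rangle^2$ shows that, on symmetric tensors,
$$X_p-X_p(p\otimes p)=\tfrac12(vv^\top)^{\otimes2}. \tag{D.3}$$

**Comparing traces.** Expand the $h$-th powers of the two idealized matrices in $1/M$. Each is a product of at most $3h$ factors of the form (D.2). Its terms of order two and higher have total norm at most $e^{6h/M}-1-6h/M\le(6h/M)^2$.

The zeroth-order terms agree, as do the first-order terms coming from $\hat F$. By (D.3) and cyclicity of the trace, the remaining first-order terms differ in trace by
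$$\frac h{2M}\big(v^\top A^{h-1}A'v\big)^2 .$$
Including the error from the shuffles, we obtain
$$\operatorname{tr}T^h-\operatorname{tr}T'^h=\frac{h\rho^2}{2M}+O\!\Big(\frac{n_0^2h^2}{M^2}\Big).$$
By Lemma D2, the main term is $\Omega(D^{-31})$, while the error is $O(D^{-32})$. For large $D$, one of the two traces therefore differs from $1$ by at least $n^{-2}$.

The matrix of that pattern has fewer than $n^2$ nontrivial eigenvalues in weight two, so $n^2(1-\Delta_2)^h\ge n^{-2}$. Hence
$$\Delta_2\le\frac{4\ln n}{h}\le\frac{8\ln n}{(2n)^{1/27}}\le n^{-1/30}$$
for all sufficiently large $D$. By Appendix A.1, $\Delta_k\le\Delta_2$ for $2\le k\le n-2$. ∎
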